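\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{defn}{Definition}
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}

\title{Disenfranchisement without Unanimity in Spatial Voting Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a franchise election, voters decide on a change to the electorate by comparing the outcomes that a social choice function assigns to the old and new electorates. For Euclidean preferences in $\R^k$, $k\ge2$, Lageschulte and Nishimura constructed a population of $27$ voters that votes to shrink itself under every social choice function with the unanimity property. We show that such instability does not depend on unanimity. If the outcomes of a social choice function do not all lie on one line, then for every $q<2/3$ there is a population in which more than a fraction $q$ of the voters prefer the outcome of a proper subpopulation. This is sharp: every non-empty closed subset of a line is the range of a stable function, and $2/3$ cannot be raised when the outcomes lie in a plane. The proof shows that every closed, non-collinear set of proposals has an empty majority core for some three voters. We also show that, when a proposal needs the votes of more than half of the electorate, the smallest population that votes to shrink itself under every unanimous function has exactly seven voters.
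\end{abstract}

\section{Introduction}

Can a group choose its decision rule so that no majority ever wants to take the vote away from some of its members? What would such a rule have to give up? And how few members does it take to defeat every reasonable rule?

Groups that vote on their own membership have been studied by Barber\`a, Maschler and Shalev \cite{bms}, Roberts \cite{roberts}, and Acemoglu, Egorov and Sonin \cite{aes}. Lageschulte and Nishimura \cite{ln} recently posed the problem for spatial voting. On a line, Black's median voter theorem \cite{black} gives a rule under which no electorate wishes to change. In two or more dimensions they proved that no rule with the unanimity property does this, using a population of $27$ voters \cite[Theorem 2 and Corollary 2]{ln}. Unanimity is what lets their argument turn a winning proposal into a winning electorate, namely a single voter located at that proposal. They observe that some hypothesis is needed, since a constant rule is stable, and they ask about other voting thresholds.

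The underlying geometric question is whether a set of proposals contains one that no majority overturns. For convex sets this is classical \cite{plott,greenberg}. In particular, Greenberg \cite{greenberg} showed that on a compact convex set of dimension $r$, an unbeaten proposal exists for all convex, continuous preferences exactly when a challenger needs more than a fraction $r/(r+1)$ of the votes. He also treated finite sets with unrestricted preferences. For Euclidean preferences over finite planar sets, de Azevedo and Hennebelle \cite[Proposition 5.8]{ah} showed that the critical fraction is $2/3$ in the worst case over all such sets. None of these results guarantees instability for the range of an arbitrary social choice function. That set is given in advance, and it may be a curve, a lattice or a Cantor set.

This paper replaces unanimity by a condition on the range alone, in the spirit of Wilson's version of Arrow's theorem without the Pareto principle \cite{wilson}. Preferences are Euclidean throughout. In section 2 we define franchise elections with a quota and record the stable rules that come from centerpoints. In section 3 we prove that for every closed, non-collinear set there are three voters for whom each point of the set loses to another. In section 4 we deduce the main result, theorem~\ref{thm:main}: every social choice function with a non-collinear range has a disenfranchisement unstable population, for every quota below $2/3$. There we also find the exact threshold $k/(k+1)$ for unanimous functions on $\R^k$. In section 5 we reduce the $27$ voters of \cite{ln} to seven, and prove that seven is the minimum in every dimension $k\ge2$ when a proposal needs more than half of the electorate.

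\section{Franchise Elections}

We use the model of \cite{ln}. A population is a finite, non-empty multiset of ideal points in $\R^k$, and we identify each voter with its ideal point. A voter $v$ \emph{prefers} $y$ to $x$ if $|v-y|<|v-x|$. A proposal $y$ \emph{beats} $x$ in a population if more than half of its voters prefer $y$ to $x$. We will often use that
\begin{equation}\label{eq:affine}
|v-x|^2-|v-y|^2=2\ip{v}{y-x}+|x|^2-|y|^2
\end{equation}
is an affine function of $v$.

A social choice function $f$ assigns a point $f(N)\in\R^k$ to every population $N$. It is \emph{unanimous} if $f(N)=c$ whenever all voters of $N$ are at $c$. We assume no continuity, efficiency or geometric symmetry.

\begin{defn}[Outcome Set]
The outcome set of $f$ is the closure of its range. Its dimension is the dimension of its affine hull.
\end{defn}

\begin{defn}[Stability with a Quota]
Let $\frac12\le q<1$. A population $N$ is $q$-franchise unstable if there is a population $M$ such that more than $q|N|$ voters of $N$ prefer $f(M)$ to $f(N)$. It is $q$-disenfranchisement unstable if $M$ can be taken to be a proper subpopulation of $N$. Otherwise $N$ is stable in the corresponding sense. We omit $q$ when $q=\frac12$.
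\end{defn}

Indifferent voters abstain, and we measure the quota against the whole electorate. Dropping abstentions from the total only makes proposals easier to pass, so all of our instability results hold for that count too. Our stability results, including the lower bound in section 5, refer to the count in the definition.

We begin with the stable rules. The next theorem combines Rado's centerpoint theorem \cite{rado} with the nearest-candidate rounding of \cite[Lemma 5.4]{ah}. We include it to show that the main result is sharp.

\begin{thm}\label{thm:stable}
Let $X\subseteq\R^k$ be non-empty and closed, of dimension $r$, and let $q\ge r/(r+1)$. There is a social choice function with range $X$ under which every population is $q$-franchise stable. It is unanimous if $X=\R^k$.
\end{thm}
\begin{proof}
The case $r=0$ is trivial. A voter ranks the points of $X$ in the same way as its orthogonal projection to the affine hull of $X$, so we replace all voters by their projections. By the centerpoint theorem, this affine hull has a point $z$ such that each of its closed half-spaces containing $z$ contains at least $|N|/(r+1)$ voters. Let $f(N)$ be a point of $X$ nearest to $z$. For any other $y\in X$, the locations that do not prefer $y$ to $f(N)$ form a closed half-space containing $z$. Hence at most $r|N|/(r+1)$ voters prefer $y$. If all voters are at $x\in X$, then $z=x$ and $f(N)=x$.
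\end{proof}

Thus every non-empty closed subset of a line is the range of a rule that is stable under majority voting, and every non-empty closed subset of a plane is the range of a rule that is stable for $q=2/3$.

\section{Three Voters and a Closed Set of Proposals}

The geometric part of the main result is the following converse to the median voter theorem. The voters are not required to lie in $X$.

\begin{thm}\label{thm:three}
Let $X\subseteq\R^k$ be closed and not contained in a line. There are voters $v_1,v_2,v_3\in\R^k$ such that for every $x\in X$, some $y\in X$ is preferred to $x$ by at least two of them.
\end{thm}

For $v\in\R^k$, let $\pi(v)$ be the non-empty set of points of $X$ nearest to $v$. The \emph{cell} of $x\in X$ is the closed set $V_x=\{v: x\in\pi(v)\}$. If $v\in V_x$, then \eqref{eq:affine} gives
\begin{equation}\label{eq:push}
\pi\bigl((1-\varepsilon)v+\varepsilon x\bigr)=\{x\}\qquad\text{for }0<\varepsilon\le1 .
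\end{equation}
The proof has two cases, according to whether some $\pi(v)$ has exactly two elements.

\subsection{A Point with Exactly Two Nearest Proposals}

In this case we build a Condorcet cycle on three proposals that also defeats the rest of $X$.

\begin{proof}[Proof of theorem~\ref{thm:three}, first case]
Suppose that $\pi(o)=\{a,b\}$ with $a\ne b$. Let $L$ be the line through $a$ and $b$, and let $H$ be the hyperplane through $a$ orthogonal to $L$.

First, $H$ is not contained in $V_a$. Indeed, take $y\in X\setminus L$ and let $u\neq0$ be the component of $y-a$ orthogonal to $L$. Then $a+\tau u\in H$ prefers $y$ to $a$ for large $\tau$. Since $a\in H\cap V_a$ and $H$ is connected, some $w\in H\cap V_a$ is a limit of points $w_j\in H\setminus V_a$. Each $w_j$ prefers some $c_j\in X$ to $a$. We have $c_j\notin L$, because $a$ is the point of $L$ nearest to $w_j$. Also,
\[
|w-c_j|<|w-a|+2|w-w_j|\qquad\text{and}\qquad |w-a|<|w-b| .
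\]
So $w$ prefers $c=c_j$ to $b$ for some large $j$. Moving $w$ slightly towards $a$ and using \eqref{eq:push}, we obtain a voter $v_1$ who prefers $c$ to $b$ and has $\pi(v_1)=\{a\}$.

The vectors $c-b$ and $b-a$ are linearly independent, so by \eqref{eq:affine} there is a voter $v_3$ who prefers $c$ to $b$ and $b$ to $a$. Define the open sets
\begin{align*}
U_a&=\{x: v_3\text{ prefers }b\text{ to }x\},\\
U_b&=\{x: v_1\text{ and }v_3\text{ both prefer }c\text{ to }x\}.
\end{align*}
Then $a\in U_a$ and $b\in U_b$, so the closed set $X'=X\setminus(U_a\cup U_b)$ is disjoint from $\pi(o)$. Hence there is $\delta>0$ with $|o-x|\ge|o-a|+\delta$ for all $x\in X'$. Obtain $v_2$ by moving $o$ towards $b$ by a small positive distance, less than $\delta/2$. Then $\pi(v_2)=\{b\}$ by \eqref{eq:push}, and $v_2$ prefers $a$ to every point of $X'$.

Now let $x\in X$. If $x\in U_b$, then $v_1$ and $v_3$ prefer $c$. If $x\in U_a$, then $x\ne b$, so $v_2$ and $v_3$ prefer $b$. If $x\in X'$, then $x\neq a$, so $v_1$ and $v_2$ prefer $a$.
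\end{proof}

\subsection{No Point with Exactly Two Nearest Proposals}

This case includes convex sets and spheres. The voters will be the vertices of a triangle given by the next lemma, which holds for every closed, non-collinear $X$.

\begin{lem}\label{lem:triangle}
There is a triangle $T$ such that no cell meets all three sides of $T$. Every sufficiently small translation of $T$ has the same property.
\end{lem}
\begin{proof}
Take three non-collinear points of $X$, put the origin at their centroid, and let $\Pi$ be their plane. Set
\[
\ell_x(v)=2\ip{v}{x}-|x|^2=|v|^2-|v-x|^2,\qquad \phi(v)=\max_{x\in X}\ell_x(v).
\]
The function $\phi$ is finite and convex, and $V_x=\{v:\ell_x(v)=\phi(v)\}$. The three chosen points positively span $\Pi$, so $\phi(v)\to\infty$ as $|v|\to\infty$ in $\Pi$. Fix $h>\phi(0)$. Then $K=\{v\in\Pi:\phi(v)\le h\}$ is compact and convex, and contains $0$ in its interior relative to $\Pi$.

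We circumscribe a triangle about $K$. For non-zero $n\in\Pi$, let $F(n)$ be the set of maximizers of $\ip{n}{\cdot}$ on $K$. Choose $s_1,s_2\in K$ at maximum distance and put $e=s_1-s_2$, so that $F(e)=\{s_1\}$ and $F(-e)=\{s_2\}$. Since $K$ has interior in $\Pi$, there is $g\in\Pi$ orthogonal to $e$ such that $F(g)$ contains neither $s_1$ nor $s_2$. By compactness, these three sets of maximizers stay pairwise disjoint when the three vectors are perturbed slightly. For $\varepsilon>0$, the vectors $e-\varepsilon g$, $-e-\varepsilon g$ and $g$ positively span $\Pi$, as do all nearby triples. Moreover, $F(n)$ is a single point for all but countably many directions $n$. So we can choose $n_1,n_2,n_3$ that positively span $\Pi$ and have $F(n_i)=\{t_i\}$ with $t_1,t_2,t_3$ distinct. Let
\[
T=\{v\in\Pi:\ip{n_i}{v}\le\ip{n_i}{t_i}\text{ for }i=1,2,3\}.
\]
This triangle contains $K$, and its $i$th side meets $K$ only at $t_i$, which is not a vertex. Hence $\phi(t_i)=h$, and $\phi>h$ on the rest of the three sides.

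Suppose that $V_x$ meets all three sides. Then $\ell_x\ge h$ somewhere on each side, so $\ell_x<h$ at no more than one vertex. Since $0\in T$ and $\ell_x(0)\le\phi(0)<h$, there is exactly one such vertex. Call it $v_3$, and call the others $v_1,v_2$. The affine function $\ell_x$ is at least $h$ at $v_1$ and $v_2$, and at most $h$ at the point $t_i$ strictly between them. Therefore $\ell_x(v_1)=\ell_x(v_2)=h$. Now $v_1$ is the only point of the side $[v_1,v_3]$ where $\ell_x\ge h$, so $v_1\in V_x$. This gives $\phi(v_1)=h$, a contradiction.

Finally, suppose that cells $V_{x_j}$ meet all three sides of $T+\tau_j$, where $\tau_j\to0$. The points $x_j$ are bounded, as they are nearest points to members of a bounded set. Along a subsequence, they and the three meeting points converge. The limit is a cell meeting all three sides of $T$, which is impossible.
\end{proof}

\begin{proof}[Proof of theorem~\ref{thm:three}, second case]
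Suppose that no $\pi(v)$ has exactly two elements. Almost every translate of a given segment contains no point with three or more nearest proposals. This is a standard fact, and we prove it as lemma~\ref{lem:null} in the appendix. So by lemma~\ref{lem:triangle} there is a triangle, with vertices $v_1,v_2,v_3$, such that no cell meets all three sides and $\pi$ is single-valued on the sides. On the sides, $\pi$ is bounded and has a closed graph, so it is continuous.

Let $x\in X$, and choose a side that misses $V_x$, say $I=[v_1,v_2]$. For $i=1,2$, let
\[
I_i=\{w\in I: v_i\text{ prefers }\pi(w)\text{ to }x\}.
\]
These sets are open in $I$. Every $w\in I$ prefers $\pi(w)$ to $x$, because $w\notin V_x$. It follows that $v_i\in I_i$ and, by \eqref{eq:affine}, that $I_1\cup I_2=I$. Since $I$ is connected, there is $w\in I_1\cap I_2$. Both $v_1$ and $v_2$ prefer $\pi(w)$ to $x$.
\end{proof}

\section{Instability without Unanimity}

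We now pass from proposals to electorates. The idea of replicating a few voters until they outweigh everyone else is taken from \cite[Theorem 2]{ln}, and a similar step appears in \cite[Proposition 4.1]{ah}. Those arguments add one voter at each challenging proposal. We add a whole population that produces the proposal, and use compactness to keep the number of challengers finite.

\begin{lem}\label{lem:transfer}
Let $f$ have outcome set $X$. Suppose that $v_1,\dots,v_m$, with $m\ge3$, are voters such that for every $x\in X$, some $y\in X$ is preferred to $x$ by at least $m-1$ of them. Then for every quota $q<(m-1)/m$ there is a $q$-disenfranchisement unstable population.
\end{lem}
\begin{proof}
For $y$ in the range of $f$, let $U_y$ be the open set of points $x$ such that at least $m-1$ of the $v_i$ prefer $y$ to $x$. Preference is defined by a strict inequality and the range is dense in $X$, so these sets cover $X$. Each $U_y$ has a bounded complement and $X$ is closed, so finitely many of them cover $X$. Let these correspond to $f(M_1),\dots,f(M_s)$.

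Let $N$ be the multiset sum of $M_1,\dots,M_s$ and $t$ copies of each $v_i$. Whatever $t$ is, $f(N)$ lies in $X$, and hence in some $U_{f(M_j)}$. The proposal to restrict the franchise to $M_j$ then receives at least $(m-1)t$ votes out of $mt+\sum_i|M_i|$. This fraction exceeds $q$ when $t$ is large.
\end{proof}

\begin{thm}\label{thm:main}
Let $f$ be any social choice function on $\R^k$ whose range is not contained in a line. For every quota $q<2/3$ there is a population that is $q$-disenfranchisement unstable, and hence $q$-franchise unstable.
\end{thm}
\begin{proof}
Apply theorem~\ref{thm:three} to the outcome set of $f$, and then lemma~\ref{lem:transfer} with $m=3$.
\end{proof}

A unanimous function takes every value in $\R^k$, whereas theorem~\ref{thm:main} needs only three non-collinear values. Together with theorem~\ref{thm:stable}, it gives exact thresholds.

\begin{cor}\label{cor:threshold}
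Let $X\subseteq\R^k$ be non-empty and closed, of dimension $r$. Call $X$ $q$-stabilizable if it is the outcome set of a social choice function under which every population is $q$-disenfranchisement stable.
\begin{enumerate}
\item For $\frac12\le q<\frac23$, $X$ is $q$-stabilizable if and only if it lies on a line.
\item If $r\le2$, or if $X$ has non-empty interior in its affine hull, then $X$ is $q$-stabilizable if and only if $q\ge r/(r+1)$.
\item Some unanimous function on $\R^k$ makes every population $q$-disenfranchisement stable if and only if $q\ge k/(k+1)$.
\end{enumerate}
\end{cor}
\begin{proof}
Theorem~\ref{thm:stable} gives sufficiency in all three parts. Theorem~\ref{thm:main} gives necessity in part 1, and in part 2 when $r=2$. For $r\le1$ there is nothing more to prove. If $r\ge3$ and $X$ has interior in its affine hull, we use the classical simplex configuration (compare \cite{greenberg}). Place $r+1$ voters at the vertices of an $r$-simplex contained in $X$. Any $x$ lies outside some facet, and all $r$ vertices of that facet prefer the point of the facet nearest to $x$ over $x$ itself. So lemma~\ref{lem:transfer} applies with $m=r+1$. Necessity in part 3 is the case $X=\R^k$.
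\end{proof}

\begin{rem}
In \cite{ln} the winning subpopulation is also cut out by a convex Overton window. This cannot be required in theorem~\ref{thm:main}. Let $y_1,y_2,\dots$ be dense in the unit ball and let $|y_0|=2$. If $N$ has exactly $j\ge0$ voters at the origin, set $f(N)=y_0$ when $y_0$ beats $y_j$ in $N$, and $f(N)=y_j$ otherwise. Every $y_j$ is in the range of $f$. A window keeps all or none of the voters at the origin, so the subpopulation that it cuts out has outcome $y_0$ or $y_j$. Neither of these beats $f(N)$.
\end{rem}

\section{The Smallest Unstable Population}

The size of the population in theorem~\ref{thm:main} must depend on $f$, since $f$ may be constant on all small populations. For unanimous functions, one population can serve for every $f$.

\begin{defn}[Universal Instability]
A population is universally unstable if it is disenfranchisement unstable, with $q=\frac12$, under every unanimous social choice function.
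\end{defn}

A population $N$ is universally unstable if and only if every point of $\R^k$ is beaten by an ideal point of $N$. In the language of \cite{ln}, its ideal points form a total dominating set. Indeed, if an ideal point $y$ beats $f(N)$, then the voters at $y$ form a winning subpopulation. Conversely, if no ideal point beats $x$, then $N$ is disenfranchisement stable under the unanimous function that sends every non-unanimous population to $x$.

\begin{thm}\label{thm:seven}
For every $k\ge2$, the smallest universally unstable population in $\R^k$ has exactly seven voters.
\end{thm}

We first give the population, and then rule out each smaller size.

\subsection{Seven Voters Suffice}

In a coordinate plane of $\R^k$, let
\[
A=(-800,0),\quad B=(800,0),\quad C=(0,180),\quad D=(-40,171),\quad E=(0,0),
\]
and let $N=\{A,B,B,C,C,D,E\}$. We have $|A-C|=|B-C|=820$, $|A-D|=779$ and $|C-D|=41$. Every $x\in\R^k$ falls under one of four cases.
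\begin{enumerate}
\item If $|x-B|>820$, then $x\ne C$, and the voters $B,B,C,C$ prefer $C$.
\item If $|x-A|>820$, then $x\neq C$ and $|x-D|>41$, so $A,C,C,D$ prefer $C$.
\item If neither holds and $|x-C|>41$, then $|x-A|\ge1600-820>779$. Hence $x\ne D$, and $A,C,C,D$ prefer $D$.
\item If neither of the first two holds and $|x-C|\le41$, then $|x|\ge139$. Since $|x-A|^2+|x-B|^2=2|x|^2+2\cdot800^2$, both $|x-A|^2$ and $|x-B|^2$ are at least
\[
2\cdot139^2+2\cdot800^2-820^2=646242>800^2 .
\]
So $A,B,B,E$ prefer $E$.
\end{enumerate}
In each case an ideal point receives four of the seven votes, so $N$ is universally unstable. The winning subpopulation consists of all voters at one point, which is a convex window. Thus, like the population of \cite[Corollary 2]{ln}, $N$ is also franchise and Overton unstable under every unanimous function.

\subsection{Fewer Voters Do Not Suffice}

Suppose first that $|N|\le4$, and let $x$ be a voter with the least total distance to the other voters. If a voter $y$ beats $x$, then $|N|\ge3$ and every voter other than $x$ prefers $y$. The distance $|x-y|$ occurs in the totals of both $x$ and $y$, and all the remaining terms are smaller for $y$. This contradicts the choice of $x$. The two remaining sizes need separate arguments.

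\begin{lem}\label{lem:five}
For any five voters in $\R^k$, some point of their convex hull is beaten by none of them.
\end{lem}
\begin{proof}
Beating is an open condition on the voters and the proposal. By perturbing the voters and passing to a limit, we may therefore assume that their ten distances are positive and distinct. Write $|uv|$ for $|u-v|$. We use two elementary facts about a point $p$ of a segment $[z,w]$.
\begin{itemize}
\item[(i)] For every $v$, $|vp|\le\max(|vz|,|vw|)$.
\item[(ii)] If $p$ is the point of the segment nearest to $y$, then $|zp|\le|zy|$, $|wp|\le|wy|$ and $|yp|\le\min(|yz|,|yw|)$.
\end{itemize}
Say that a voter $v$ \emph{backs} another voter $y$ against $x$ if $|vy|<|vx|$. A voter who beats $x$ has at least two backers. Suppose, for a contradiction, that against each point of the convex hull some voter has two backers.

Join each voter to its nearest neighbor. Every component of this graph contains a pair of mutual nearest neighbors, and since five is odd, some component has at least three voters. So there are mutual nearest neighbors $a,b$ and a third voter $c$ whose nearest neighbor is $b$. Call the other two voters $d$ and $e$.

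Let $h$ be the point of $[a,c]$ nearest to $b$. Against $b$, and by (ii) also against $h$, the voters $a,b,c$ back nobody. So against each of these two points, $d$ and $e$ both back one of $a,b,c$. In particular, both prefer some $z\in\{a,c\}$ to $b$. Suppose that they rank $a$ and $c$ oppositely. By (i), they do not both back $a$ against $h$, nor do they both back $c$. The one for whom $z$ is the worse of $a$ and $c$ does not back $b$ against $h$ either. This is impossible, so $d$ and $e$ have the same favorite among $a,b,c$, and it is $a$ or $c$.

\emph{Case 1: the favorite is $a$.} Against $a$, the voters $a,b$ back nobody, and $d,e$ can back only each other. So one of $d,e$ is backed by the other and by $c$. Let this be $d$, chosen to be the one nearer to $c$ if both qualify. Then $|cd|<|ca|$ and $|ed|<|ea|<|eb|$. Let $p$ be the point of $[b,d]$ nearest to $a$. By (i) and (ii),
\[
|ap|\le|ab|,\quad |bp|\le|ab|,\quad |cp|\le|cd|,\quad |dp|\le|da|,\quad |ep|\le|eb|.
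\]
So against $p$, the voters $a,b$ back nobody, $d$ can back only $e$, $c$ can back only $b$ and $e$, and $e$ does not back $b$. The voter with two backers must be $e$, backed by $c$ and $d$. Then $|ce|<|cd|<|ca|$ and $|de|<|da|$. Thus $e$ also qualifies and is nearer to $c$, contrary to the choice of $d$.

\emph{Case 2: the favorite is $c$.} Against $c$, the voters $d,e$ can back only each other. Also $b$ backs neither of them, since $|bc|<|cd|<|bd|$ and likewise for $e$. So one of $d,e$ is backed by the other and by $a$. Let this be $d$, chosen to be the one nearer to $a$ if both qualify. Then $|ad|<|ac|$ and $|ed|<|ec|<|eb|$. From
\[
|ac|^2+|bd|^2-|ad|^2-|bc|^2=2\ip{a-b}{d-c}\le2|ab|\,|cd|
\]
we get $|bd|^2<|cd|^2+2|ab|\,|cd|$, and hence $|bd|<|ab|+|cd|$.

Let $p'$ be the point of $[b,d]$ nearest to $c$, and let $p$ be the point of $[b,p']$ with $|bp|=\min(|ab|,|bp'|)$. If $p=p'$, then $|dp|\le|dc|$ by (ii). Otherwise $|dp|=|bd|-|ab|<|dc|$. Together with (i), this gives
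\[
|ap|\le|ad|,\quad |bp|\le|ab|,\quad |cp|\le|cb|,\quad |dp|\le|dc|,\quad |ep|\le|eb|.
\]
So against $p$, the voters $b,c$ back nobody, $d$ can back only $e$, $a$ can back only $b$ and $e$, and $e$ does not back $b$. The voter with two backers must be $e$, backed by $a$ and $d$. Then $|ae|<|ad|<|ac|$ and $|de|<|dc|$, again contrary to the choice of $d$.
\end{proof}

\begin{lem}\label{lem:six}
For any six voters in $\R^k$, some point of their convex hull is beaten by none of them.
\end{lem}
\begin{proof}
Suppose not. For each voter $y$, the points that $y$ does not beat form a closed set containing $y$. Let $\psi_y(x)$ be the distance from $x$ to this set. The map
\[
x\mapsto\frac{\sum_y\psi_y(x)\,y}{\sum_y\psi_y(x)}
\]
sends the convex hull of the voters continuously to itself, so by Brouwer's theorem it has a fixed point. Put the origin there. Then $0$ lies in the convex hull of the voters who beat $0$. Let $Y$ be a minimal set of such voters with $0\in\conv Y$, and write $\sum_{y\in Y}\lambda_yy=0$ with all $\lambda_y>0$. The members of $Y$ are non-zero, so $m=|Y|\ge2$.

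Say that a voter \emph{opposes} $y\in Y$ if it does not prefer $y$ to $0$. Each $y\in Y$ has at most two opponents. If $v$ does not oppose $y$, then
\begin{equation}\label{eq:acute}
2\ip{v}{y}>|y|^2>0 .
\end{equation}
Since $\sum\lambda_yy=0$, every voter opposes some member of $Y$.

Join two members of $Y$ if their inner product is negative. This graph is connected. Otherwise, for a component $Z$, the vector $\sum_{Z}\lambda_yy=-\sum_{Y\setminus Z}\lambda_yy$ would have non-positive inner product with itself. It would then vanish, contrary to minimality. Adjacent vertices oppose each other, so all degrees are at most two, and the graph has a spanning path $y_1,\dots,y_m$. An interior vertex of the path is opposed only by its two neighbors. Each end is opposed by its neighbor and by at most one \emph{extra} opponent. Each of the $6-m$ voters outside $Y$ must be an extra opponent, so $m\ge4$.

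Call two members of $Y$ \emph{close} if neither opposes the other. By \eqref{eq:acute}, close vectors make an angle of less than $60^\circ$. Two non-consecutive vertices are close unless one is the extra opponent of the other. We claim that there are four consecutive vertices $u_1,u_2,u_3,u_4$ whose three non-consecutive pairs are close, and that every vertex outside these four is close to at least two vertices.
\begin{itemize}
\item If $m=4$, both extra opponents lie outside $Y$, and we take the whole path.
\item If $m=5$, we may assume that the extra opponent of $y_1$ lies outside $Y$. Take $y_1,\dots,y_4$. The vertex $y_5$ is close to at least two of $y_1,y_2,y_3$.
\item If $m=6$, take $y_2,\dots,y_5$. The vertex $y_1$ is close to at least two of $y_3,y_4,y_5$, and $y_6$ is close to at least two of $y_2,y_3,y_4$.
\end{itemize}

Let $\hat y=y/|y|$ and $s=\sum_{y\in Y}\hat y$. In the sum $\ip{\hat y}{s}$, only the opponents of $y$ can contribute negative terms. Every $y$ other than $u_2,u_3$ is close to two vertices, so
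\[
\ip{\hat y}{s}>1+\tfrac12+\tfrac12-1-1=0 .
\]
The opponents of $u_2$ are $u_1$ and $u_3$. Both $u_1$ and $u_2$ are close to $u_4$, so they make an angle of less than $120^\circ$, and
\[
\ip{\hat u_2}{s}>1+\tfrac12-\tfrac12-1=0 .
\]
The same holds for $u_3$ by symmetry. Thus $\ip{y}{s}>0$ for all $y\in Y$, which contradicts $0\in\conv Y$.
\end{proof}

By lemmas~\ref{lem:five} and~\ref{lem:six}, no population of five or six voters is universally unstable. This completes the proof of theorem~\ref{thm:seven}.

\section{Discussion}

The impossibility theorem of \cite{ln} leaves a designer one apparent way out, which is to give up unanimity. A rule could, for instance, restrict outcomes to a short menu, or punish disenfranchisement with an outcome that everyone dislikes. A punishment of this kind is used in \cite{ln} to stabilize one fixed population. Theorem~\ref{thm:main} shows that no such device stabilizes all populations under majority voting unless all of its outcomes, including the punishments, lie on a line. Even a slightly curved left-right spectrum of outcomes is unstable for some population.

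Raising the quota does help. By corollary~\ref{cor:threshold}, no quota below two thirds allows any outcome set beyond those allowed by a simple majority, while requiring more than two thirds of the electorate allows every planar one. Theorem~\ref{thm:seven} shows that under majority voting, instability for all unanimous rules already arises at the size of a small committee.

\section{Future Work}

For a closed outcome set of dimension $r\ge3$ with empty relative interior, our results place the critical quota between $2/3$ and $r/(r+1)$. We do not know whether it always equals $r/(r+1)$. By lemma~\ref{lem:transfer}, a version of theorem~\ref{thm:three} with $r+1$ voters, $r$ of whom agree, would settle this.

Theorem~\ref{thm:seven} concerns populations that are unstable under all unanimous functions at once. Our proofs also give one unanimous function under which all populations of at most five voters are disenfranchisement stable. It chooses a voter of least total distance when there are at most four voters, and the point of lemma~\ref{lem:five} when there are five. We do not know whether one function can also handle every population of six. It also remains open whether seven is still the minimum when abstentions are dropped from the count.

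\section{Appendix}

The following lemma is a consequence of known results on the singular sets of convex functions \cite{zajicek}. For completeness we give the short proof by Minty's parametrization of a monotone map, as in \cite{aa}.

\begin{lem}\label{lem:null}
Let $X\subseteq\R^k$ be non-empty and closed, with $k\ge2$, and let $\Sigma$ be the set of points with at least three nearest points in $X$. For any segment $I$, the translate $I+\tau$ misses $\Sigma$ for almost every $\tau\in\R^k$.
\end{lem}
\begin{proof}
If $p\in\pi(v)$ and $p'\in\pi(v')$, then
\[
|v-p|^2+|v'-p'|^2\le|v-p'|^2+|v'-p|^2,
\]
which says that $\ip{v-v'}{p-p'}\ge0$. By linearity, the last inequality holds for all $p\in\conv\pi(v)$ and $p'\in\conv\pi(v')$. It implies that $|v-v'|\le|(v+p)-(v'+p')|$. Hence $J(v+p)=v$, for $p\in\conv\pi(v)$, is a well-defined Lipschitz map.

Let $v\in\Sigma$. Three distinct points of a sphere are not collinear, so $v+\conv\pi(v)$ contains a non-degenerate triangle. The projection of this triangle to some coordinate plane has non-empty interior. So the triangle meets one of the countably many $(k-2)$-dimensional flats obtained by fixing two coordinates at rational values, and $J$ sends the meeting point to $v$. Thus $\Sigma$ is covered by countably many Lipschitz images of subsets of $\R^{k-2}$.

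The translate $I+\tau$ meets $\Sigma$ exactly when $\tau\in\{v-w:v\in\Sigma,\ w\in I\}$. This set is covered by countably many Lipschitz images of subsets of $\R^{k-1}$, so it has measure zero in $\R^k$.
\end{proof}

\subsection{Statement on AI Use}
The proofs and the text of this paper were produced by an AI system.

\end{document}
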